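\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{booktabs}
\usepackage[semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\J}{\mathbf{J}}

\title{From irrelevant comparisons to triads:\\ characterization of a family of inconsistency rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many inconsistency indices for pairwise comparison matrices either average the inconsistencies of triads or take the worst triad. We derive both constructions from seven independent ordinal axioms, none of which refers to triads or to a functional form. The central axiom forbids a rank reversal between two matrices when comparisons among entities unrelated to their difference are revised. The others are continuity, invariance under relabelling, rescaling and replication of the entities, and two conditions on the intensification of preferences. A ranking of the matrices of all sizes satisfies the axioms if and only if it is induced by a \emph{layered mean}: a quasi-arithmetic mean of triad deviations is used when the largest deviation falls into one of certain intervals, and the largest deviation decides otherwise. Adding power invariance leaves exactly the power means and the Koczkodaj ranking. Adding instead a symmetry between overestimation and underestimation leaves, on each size, the rankings of the Koczkodaj index, the geometric consistency index and, up to an entrywise power of the matrix, the Pel\'aez--Lamata index.

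\medskip
\noindent\textbf{\emph{JEL} classification number}: C44

\noindent\textbf{\emph{MSC} classes}: 90B50, 91B08
\end{abstract}

\section{Introduction}\label{Sec1}

A decision-maker who compares several entities in pairs rarely gives answers that are exact ratios of weights. An inconsistency index measures how serious the contradictions are. Popular choices include the eigenvalue index \citep{Saaty1977}, the geometric consistency index \citep{CW1985,AM2003}, and the indices of \citet{Koczkodaj1993}, \citet{PL2003} and \citet{CD2009}. They can disagree on which of two matrices is the more inconsistent \citep{BCaF2013}, so one would like to know what principles stand behind each choice.

The axioms of \citet{BF2015} and \citet{Brunelli2017} screen out unreasonable indices, but are not meant to identify any. The first characterization is due to \citet{Csato2018a}, who shifted attention from indices to the rankings they induce, and determined the Koczkodaj ranking by six properties. Four of them concern triads, that is, matrices of size three. The passage to larger matrices rests on the other two: no triad of a matrix is worse than the matrix, and some triad is equivalent to it. \citet{Csato2019} characterized the ranking on which most indices agree for three entities.

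Triads are also the starting point of \citet{BF2019}, who write several indices as aggregates of triad inconsistencies and propose t-conorms, among others, for the aggregation. \citet{BF2024} build a set of requirements on Pareto dominance. Two questions remain. Why should the inconsistency of a large matrix be an aggregate of the inconsistencies of its triads? And which aggregations can be justified?

This paper gives a joint answer. Suppose that two matrices differ only in comparisons within one group of entities, and that some comparisons among the remaining entities are revised identically in both. We require that such a revision does not reverse the order of the two matrices. Theorem~\ref{Theo1} finds all rankings that have this property together with six basic ones. The basic axioms alone do not lead to triads, as the ranking by the normalized Perron eigenvalue meets all six. With the seventh axiom, the ranking has to be built from triads by quasi-arithmetic means, by the maximum, or by an explicit combination of the two.

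Theorem~\ref{Theo2} locates the classical indices in this family. To our knowledge, it gives the first characterizations from purely ordinal axioms of the rankings induced by the geometric consistency index and, up to one parameter, by the Pel\'aez--Lamata index for more than three entities.

The main axiom adapts a condition that \citet{Csato2018b} formulated for rankings of entities. Deriving a sum from ordinal independence is a classical theme \citep{Debreu1960}, and \citet{Bohnenblust1940} obtained the $L_p$ norms from an associative operation on disjoint elements. These results do not apply directly here. Independence is assumed only for comparisons without a common entity, it may create or break ties, and the triads of a matrix cannot be varied freely. Our device is to duplicate an entity and use the comparison between its two copies as a measuring rod.

Section~\ref{Sec2} defines the family of indices and Section~\ref{Sec3} states the axioms. The characterizations are proved in Section~\ref{Sec4}. Section~\ref{Sec5} shows that no axiom is redundant, and Section~\ref{Sec6} concludes.

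\section{Preliminaries}\label{Sec2}

\begin{definition}
\emph{Pairwise comparison matrix}: A positive matrix $\A=[a_{ij}]$ of size $n\ge3$ is a \emph{pairwise comparison matrix} if $a_{ij}a_{ji}=1$ for all $i,j$. It is \emph{consistent} if $a_{ij}a_{jk}a_{ki}=1$ for all $i,j,k$. Its principal submatrices of size three are its \emph{triads}.
\end{definition}

\begin{definition}
\emph{Inconsistency ranking}: An \emph{inconsistency ranking} is a complete and transitive relation $\succeq$ on the pairwise comparison matrices of all sizes, with strict part $\succ$ and symmetric part $\sim$. We read $\A\succ\B$ as `$\A$ is less inconsistent than $\B$'. A real-valued index $I$ \emph{induces} $\succeq$ if $\A\succeq\B\iff I(\A)\le I(\B)$.
\end{definition}

We identify $\A$ with $x=[\log a_{ij}]$, an element of the space $X_n$ of skew-symmetric matrices. Consistent matrices form the subspace of matrices $[w_i-w_j]$. Let $E_{ij}\in X_n$ have $1$ in position $(i,j)$, $-1$ in position $(j,i)$, and zeros elsewhere. Multiples of $E_{ij}$ and $E_{k\ell}$ are called \emph{disjoint steps} if $i,j,k,\ell$ are distinct. Put
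\[
t_{ijk}(x)=x_{ij}+x_{jk}+x_{ki},\qquad K(x)=\max_{i,j,k}|t_{ijk}(x)|.
\]
The numbers $|t_{ijk}(x)|$ are the \emph{deviations} of $x$. They vanish when two indices coincide.

\begin{definition}
\emph{Layer system}: A \emph{layer system} is a possibly empty family of pairwise disjoint open intervals $(\sigma,\tau)$, where $0\le\sigma<\tau\le\infty$, called \emph{layers}. Each layer has a \emph{generator}, a continuous increasing bijection $f:[\sigma,\tau)\to[0,\infty)$ with inverse $f^{-1}$. We extend $f$ by zero to $[0,\sigma]$.
\end{definition}

\begin{definition}\label{DefMean}
\emph{Layered mean}: The \emph{layered mean} of a layer system assigns to $x\in X_n$ the value
\[
I(x)=
\begin{cases}
f^{-1}\Big(n^{-3}\sum_{i,j,k=1}^n f\big(|t_{ijk}(x)|\big)\Big) & \text{if $K(x)$ is in a layer with generator $f$,}\\[4pt]
K(x) & \text{if $K(x)$ is in no layer.}
\end{cases}
\]
\end{definition}

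The layers, together with the single points outside them, partition $[0,\infty)$ into linearly ordered \emph{cells}. The definition shows that $I(x)\le K(x)$, that these two numbers lie in the same cell, and that for every layer $(\sigma,\tau)$,
\begin{equation}\label{eq1}
f(I(x))=n^{-3}\sum_{i,j,k}f\big(|t_{ijk}(x)|\big)\qquad\text{whenever }K(x)<\tau .
\end{equation}

The empty system gives the \emph{Koczkodaj ranking}, since the Koczkodaj index equals $1-e^{-K}$. The single layer $(0,\infty)$ gives a quasi-arithmetic mean of the deviations. Among matrices of equal size, this mean ranks as
\begin{itemize}
\item the Cavallo--D'Apuzzo index if $f(s)=s$;
\item the geometric consistency index if $f(s)=s^2$ \citep[see][]{BCrF2013};
\item the Pel\'aez--Lamata index if $f(s)=\cosh s-1$.
\end{itemize}
There are mixed cases as well. The layer $(0,\log2)$ with $f(s)=s^2/(\log 2-s)$ lets good triads compensate for bad ones as long as every triad is off by a factor below two. From that point on, only the worst triad counts.

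\section{Axioms for an inconsistency ranking}\label{Sec3}

Write $\A^{(\theta)}=[a_{ij}^\theta]$, which corresponds to $\theta x$. Let $\J_k$ be the $k\times k$ matrix of ones. The Kronecker product $\A\otimes\J_k$ replaces every entity by $k$ consecutive identical copies.

\begin{axiom}
\emph{Order invariance} ($OI$): $\A\sim\mathbf{PAP}^\top$ for every permutation matrix $\mathbf{P}$.
\end{axiom}

\begin{axiom}
\emph{Rescaling invariance} ($RI$): $\A\sim\mathbf{DAD}^{-1}$ for every diagonal matrix $\mathbf{D}$ with a positive diagonal.
\end{axiom}

\begin{axiom}
\emph{Replication invariance} ($REP$): $\A\sim\A\otimes\J_k$ for every $k\ge1$.
\end{axiom}

\begin{axiom}
\emph{Continuity} ($CON$): Among the matrices of the same size as $\B$, the sets $\{\A:\A\succeq\B\}$ and $\{\A:\B\succeq\A\}$ are closed.
\end{axiom}

\begin{axiom}
\emph{Intensification} ($INT$): If $\A$ is inconsistent and $\theta>1$, then $\A\succ\A^{(\theta)}$.
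\end{axiom}

\begin{axiom}
\emph{Archimedean property} ($ARC$): If $\A$ and $\B$ have the same size and $\B$ is inconsistent, then $\A\succ\B^{(\theta)}$ for some $\theta>0$.
\end{axiom}

\begin{axiom}
\emph{Independence of irrelevant comparisons} ($IIC$): Let $S$ and $T$ be disjoint sets of entities, and let $\A$ and $\B$ differ only in comparisons between members of $S$. Let $\A'$ and $\B'$ be obtained from them by the same revision of comparisons between members of $T$. Then $\A\succ\B$ implies $\A'\succeq\B'$.
\end{axiom}

$OI$, $CON$ and $INT$ are ordinal versions of axioms of \citet{BF2015}, the last one with a strict inequality. $ARC$ adds that a contradiction becomes arbitrarily serious if it is magnified enough.

$RI$ says that it is immaterial whether one or two units of an entity enter the comparisons. In logarithms, it is invariance under adding a consistent matrix, a property studied by \citet{FCC2020}. On triads, it is equivalent to the conjunction of homogeneous treatment of entities and scale invariance in \citet{Csato2018a}.

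$REP$ is the population principle of inequality measurement \citep[see][]{Shorrocks1984}. It is the only axiom that relates different sizes. Other normalizations across sizes are possible \citep{OS2026}, and Remark~\ref{Rem1} gives a version of the result that does not choose among them.

For $IIC$, think of two experts who disagree only on how entities 1, 2 and 3 compare with each other. Both correct their common judgement on entities 4 and 5 in the same way. The correction may be so drastic that it overshadows their disagreement, hence a tie is allowed. However, it should not turn the more consistent expert into the less consistent one.

\section{Characterization of the layered mean rankings}\label{Sec4}

\begin{theorem}\label{Theo1}
An inconsistency ranking satisfies $OI$, $RI$, $REP$, $CON$, $INT$, $ARC$ and $IIC$ if and only if it is induced by a layered mean. The ranking determines the layers uniquely, and each generator up to a positive factor.
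\end{theorem}

We begin with sufficiency and uniqueness.

\begin{lemma}\label{Lem1}
The ranking induced by a layered mean satisfies the seven axioms.
\end{lemma}

\begin{proof}
Relabelling, rescaling and replication preserve the relative frequencies of the deviations, which gives $OI$, $RI$ and $REP$. If $K(x)>0$ and $\theta>1$, then either $K(\theta x)$ is in a higher cell than $K(x)$, or both are in one layer and the sum in \eqref{eq1} strictly increases. Thus $INT$ holds.

Fix $n$. Let $g(s)=f^{-1}(n^{-3}f(s))$ on each layer and $g(s)=s$ elsewhere. This is an increasing bijection of $[0,\infty)$, so it is continuous and unbounded. The inequalities $g(K(x))\le I(x)\le K(x)$ give $ARC$, and also the continuity of $I$ at points where $K(x)$ is in no layer. At the other points, continuity follows from the formula for $I$.

For $IIC$, split the list of deviations into the list $P$ from the triples containing two distinct members of $S$, and the remaining list $R$. Changes within $S$ affect only $P$, and changes within $T$ affect only $R$. Definition~\ref{DefMean} and \eqref{eq1} make sense for any list of $n^3$ nonnegative numbers. We claim that
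\begin{equation}\label{eq2}
I(P,0)\le I(P',0)\quad\Longrightarrow\quad I(P,R)\le I(P',R)\ \text{ for every }R.
\end{equation}
Indeed, the cell of $\max P$ is not above that of $\max P'$, so the cell of $I(P,R)$ is not above that of $I(P',R)$. Only the case of a common layer needs attention. There, \eqref{eq1} applied to $(P,0)$ and $(P',0)$ gives $\sum_Pf\le\sum_{P'}f$, which proves \eqref{eq2}. Now $I(P,R)<I(P',R)$ forces $I(P,0)<I(P',0)$ by \eqref{eq2}, and hence $I(P,R')\le I(P',R')$ for every $R'$.
\end{proof}

\begin{lemma}\label{Lem2}
For a layered mean, a number $s>0$ is in no layer if and only if $sE_{12}\sim sE_{12}+sE_{34}$ in $X_5$. Two layer systems that induce the same ranking on $X_5$ have the same layers and proportional generators, hence the same layered mean.
\end{lemma}

\begin{proof}
All nonzero deviations of both matrices equal $s$, and the second matrix has twice as many. This proves the first claim. So the ranking determines the union of the layers, and the layers are its components.

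Let $f$ and $\tilde f$ be the two generators of a layer. For $r,s$ in this layer, choose $q$ with $f(q)=f(r)+f(s)$. Then $qE_{12}\sim rE_{12}+sE_{34}$, so $\tilde f(q)=\tilde f(r)+\tilde f(s)$. Thus $\tilde f\circ f^{-1}$ is additive and increasing, hence linear.
\end{proof}

Triads enter through the next two lemmas. The first will produce the maximum, and the second the sums. A set or a function on $X_n$ is called \emph{invariant} if it is preserved by permuting the entities and by adding consistent matrices.

\begin{lemma}\label{Lem3}
Let $Q\ne X_n$ be a nonempty, open, connected and invariant subset of $X_n$. Suppose that for all $x\in X_n$ and all disjoint steps $y,z$,
\begin{equation}\label{eq3}
x+y\in Q\ \text{ and }\ x+z\in Q\quad\Longrightarrow\quad x\in Q.
\end{equation}
Then $Q=\{x:K(x)<r\}$ for some $0<r<\infty$.
\end{lemma}

\begin{proof}
Use the inner product $x\cdot y=\sum_{i<j}x_{ij}y_{ij}$, and let $\delta(x)$ be the distance from $x$ to the complement of $Q$. For $q\in Q$, let $q^*$ be any nearest point of the complement, and call $\nu=(q^*-q)/\delta(q)$ an \emph{exit direction} of $q$.

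\emph{Step 1: There are finitely many exit directions.} The open ball with centre $q$ and radius $\delta(q)$ lies in $Q$. Hence, if $\nu\cdot v\ne0$, then $q^*+sv\in Q$ for some $s$. By invariance, $\nu$ is orthogonal to all consistent matrices, that is, its row sums are zero. By \eqref{eq3}, any two pairs $\{i,j\}$ with $\nu_{ij}\ne0$ intersect. These pairs therefore form a star or a triangle. A star is impossible, because the row of a leaf would have exactly one nonzero entry. On a triangle, zero row sums mean that
\begin{equation}\label{eq4}
\nu\cdot x=t_{ijk}(x)/\sqrt3\quad\text{for all }x\in X_n,
\end{equation}
for some ordered triple of distinct entities.

\emph{Step 2: $\delta(q+v)\le\delta(q)-\nu\cdot v$ for all small $v$.} Let $q'$ be the midpoint of $q$ and $q^*$. Its only nearest point in the complement is $q^*$. By compactness, the exit directions of points close to $q'$ are close to $\nu$. By Step~1, they all equal $\nu$ on a small ball $U$ around $q'$. For $q_1,q_2\in U$ we get
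\[
\delta(q_2)\le\|q_1+\delta(q_1)\nu-q_2\|=\delta(q_1)-\nu\cdot(q_2-q_1)+O(\|q_2-q_1\|^2).
\]
Together with the same inequality for $q_1$ and $q_2$ exchanged, this shows that $\delta$ has gradient $-\nu$ on $U$. For small $v'$ orthogonal to $\nu$, it follows that $\delta(q'+v')=\delta(q')$, so
\[
q^*+v'=q'+v'+\delta(q'+v')\nu\notin Q.
\]
Given a small $v$, take $v'=v-(\nu\cdot v)\nu$. Then $\delta(q+v)\le\|q^*+v'-q-v\|=\delta(q)-\nu\cdot v$.

\emph{Step 3: $Q$ is convex.} First, $\delta$ is concave on every segment contained in $Q$. Otherwise, on some subsegment, $\delta$ minus its chord would have a negative minimum. At the first minimizer, Step~2 provides a local affine majorant of this difference that touches it. The majorant must be constant, so nearby earlier points are minimizers too, a contradiction.

Now consider the pairs $(q_1,q_2)\in Q\times Q$ whose segment lies in $Q$. They form a nonempty open set. This set is also closed in $Q\times Q$, because $\delta\ge\min\{\delta(q_1),\delta(q_2)\}$ along each such segment. As $Q\times Q$ is connected, $Q$ is convex.

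\emph{Step 4: Conclusion.} By invariance, $r=\sup_Qt_{ijk}$ is the same for all ordered triples of distinct entities. Since $Q$ is open, $Q\subseteq\{K<r\}$, and so $r>0$. A supporting hyperplane of $Q$ at $q^*$ has to be tangent to the ball of Step~1. By \eqref{eq4}, $t_{ijk}(q^*)=r$ for some triple. Thus $r$ is finite and $K(q^*)\ge r$. The points $q^*$ are dense in the boundary of $Q$, as one sees by letting $q$ tend to a boundary point. The connected set $\{K<r\}$ therefore contains $Q$ and misses its boundary, so it equals $Q$.
\end{proof}

The following lemma is in the spirit of the Hammersley--Clifford theorem \citep[see][]{Besag1974}.

\begin{lemma}\label{Lem4}
Let $0<\tau\le\infty$, and let $w$ be a continuous invariant function on $\Omega=\{x\in X_n:K(x)<\tau\}$. Suppose that
\begin{equation}\label{eq5}
w(x+y+z)-w(x+z)=w(x+y)-w(x)
\end{equation}
for disjoint steps $y,z$ whenever the four points lie in $\Omega$. Then, for all $x\in\Omega$,
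\begin{equation}\label{eq6}
w(x)-w(0)=\frac1{n-2}\sum_{i<j<k}\Big[w\big(|t_{ijk}(x)|E_{12}\big)-w(0)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Convolve $w$ with a smooth radial probability density supported in a small ball. This gives a smooth function that satisfies the assumptions with a slightly smaller $\tau$ (or with $\tau=\infty$ again). Formula \eqref{eq6} passes to the limit as the ball shrinks, so we may assume that $w$ is smooth.

Write $\partial_{ij}$ for the derivative along $E_{ij}$. By \eqref{eq5}, $\partial_{ij}\partial_{k\ell}w=0$ for disjoint pairs. Hence $\partial_{12}\partial_{13}w$ has zero derivative along every $E_{k\ell}$ with $1\notin\{k,\ell\}$ and $\{k,\ell\}\ne\{2,3\}$. It also has zero derivative along consistent matrices. These directions span the kernel of $t_{123}$: subtracting from $x$ the consistent matrix with the same first row leaves a zero first row and the entry $t_{123}(x)$ in position $(2,3)$. As $\Omega$ is convex,
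\[
\partial_{12}\partial_{13}w(x)=-\psi(t_{123}(x))
\]
for a smooth function $\psi$ on $(-\tau,\tau)$. Exchanging entities 2 and 3 shows that $\psi$ is even.

Let $F$ be the even function with $F''=\psi$ and $F(0)=0$, and put $v=w-\sum_{i<j<k}F(t_{ijk})$. Then $v$ is invariant, $\partial_{12}\partial_{13}v=0$, and its mixed derivatives for disjoint pairs vanish. By symmetry, $\partial_{12}v$ has zero derivative along every $E_{k\ell}$ with $\{k,\ell\}\ne\{1,2\}$. Together with the consistent matrices, these directions span $X_n$, so $\partial_{12}v$ is constant. The constant is zero because $s\mapsto v(sE_{12})$ is even. By symmetry again, $v$ is constant. Finally, evaluation at $sE_{12}$ gives $(n-2)F(s)=w(sE_{12})-w(0)$.
\end{proof}

We also need the classical description of continuous t-conorms, transferred from $[0,1]$ to $[0,\infty]$. It is due to \citet{MS1957} and \citet{Ling1965}; see also \citet[Chapter~5]{KMP2000}.

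\begin{lemma}[Ordinal sum theorem]\label{Lem5}
Let $\oplus$ be a continuous, commutative, associative and nondecreasing operation on $[0,\infty]$ with neutral element $0$. Its idempotents, the solutions of $c\oplus c=c$, form a closed set containing $0$ and $\infty$. If $c$ is idempotent and $\alpha\le c\le\beta$, then $\alpha\oplus\beta=\beta$. For every component $(c,d)$ of the set of non-idempotents, there is a continuous and strictly increasing $\varphi:[c,d]\to[0,\infty]$ with $\varphi(c)=0$ and
\[
\alpha\oplus\beta=\varphi^{-1}\big(\min\{\varphi(\alpha)+\varphi(\beta),\varphi(d)\}\big)\qquad\text{for all }\alpha,\beta\in[c,d].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{Theo1}]
By Lemmas~\ref{Lem1} and~\ref{Lem2}, it remains to show that a ranking $\succeq$ with the seven properties is induced by a layered mean.

\medskip
\emph{Step 1: A numerical scale.} Any two matrices can be replicated to a common size, so $CON$ and $ARC$ also hold between different sizes. By $RI$ and $REP$, all consistent matrices are equivalent. If $x$ is inconsistent, $INT$ gives $\varepsilon x\succeq x/2\succ x$ for $0<\varepsilon\le1/2$, hence $0\succ x$ by $CON$.

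Consider the triads $T_s=sE_{12}\in X_3$ for $s\ge0$, which get strictly worse as $s$ grows. For any $x$, the sets $\{s:T_s\succeq x\}$ and $\{s:x\succeq T_s\}$ are nonempty and closed, and they cover $[0,\infty)$. So there is a unique number $u(x)$ with $x\sim T_{u(x)}$. The index $u$ induces $\succeq$. It is invariant, continuous on each $X_n$, and zero exactly on the consistent matrices. For inconsistent $x$, $INT$ and $ARC$ show that $\theta\mapsto u(\theta x)$ is an increasing homeomorphism of $[0,\infty)$.

\medskip
\emph{Step 2: Combining two levels of inconsistency.} Fix $n\ge5$ for Steps 2--5. In $X_{2n}$, let $[k\ell]_\alpha$ be the nonnegative multiple of $E_{k\ell}$ on which $u$ equals $\alpha$. Define
\[
\alpha\oplus\beta=u\big([12]_\alpha+[34]_\beta\big)\qquad(\alpha,\beta\ge0).
\]
By $OI$, any two disjoint pairs give the same value. The operation is continuous and commutative, has neutral element $0$, and is nondecreasing by $IIC$. We claim that
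\begin{equation}\label{eq7}
u\big(x+[k\ell]_\beta\big)=u(x)\oplus\beta\qquad\text{if rows $k\ne\ell$ of $x\in X_{2n}$ are identical.}
\end{equation}
Subtracting the consistent matrix with the same $k$th row, we may assume that both rows are zero. If $u(x)=0$, then $x=0$ and the claim is clear. Otherwise, let $\alpha'<u(x)<\alpha''$, and take a pair $\{i,j\}$ disjoint from $\{k,\ell\}$. The matrices $[ij]_{\alpha'}$, $x$ and $[ij]_{\alpha''}$ differ only in comparisons that involve neither $k$ nor $\ell$. Hence $IIC$ gives
\[
\alpha'\oplus\beta\le u\big(x+[k\ell]_\beta\big)\le\alpha''\oplus\beta,
\]
and \eqref{eq7} follows by continuity. Applying \eqref{eq7} to $[12]_\alpha+[34]_\beta+[56]_\gamma$, once with the last pair and once with the first, shows that $\oplus$ is associative. Moreover,
\begin{equation}\label{eq8}
\alpha<\alpha'\ \text{ and }\ \beta<\beta'\quad\Longrightarrow\quad\alpha\oplus\beta<\alpha'\oplus\beta'.
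\end{equation}
This is clear for $\alpha=\beta=0$. Otherwise, multiply $[12]_\alpha+[34]_\beta$ by a factor slightly above one, and use $INT$ and the monotonicity of $\oplus$.

Since $\alpha\oplus\beta\ge\max\{\alpha,\beta\}$, the rule $\alpha\oplus\infty=\infty$ extends the operation continuously to $[0,\infty]$, and Lemma~\ref{Lem5} applies. Take a component $(c,d)$ with its function $\varphi$. For $\alpha,\beta<d$ we have $\alpha\oplus\beta<d$, by \eqref{eq8} if $d$ is finite and trivially if it is not. This forces $\varphi(d)=\infty$. After extending $\varphi$ by zero to $[0,c]$, we obtain
\begin{equation}\label{eq9}
\varphi(\alpha\oplus\beta)=\varphi(\alpha)+\varphi(\beta)\qquad\text{for all }\alpha,\beta\in[0,d).
\end{equation}

\medskip
\emph{Step 3: Transfer to arbitrary matrices.} For all $x\in X_n$, disjoint steps $y,z\in X_n$ and finite $\alpha,\beta\ge0$,
\begin{equation}\label{eq10}
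u(x+y)\oplus\alpha<u(x)\oplus\beta\quad\Longrightarrow\quad u(x+y+z)\oplus\alpha\le u(x+z)\oplus\beta .
\end{equation}
To see this, write $\hat x=x\otimes\J_2$ for the matrix in which every entity is doubled. Since $n\ge5$, some entity is involved in neither $y$ nor $z$. Let $k$ and $\ell$ be its two copies. By \eqref{eq7} and $REP$, the premise says that
\[
\hat x+\hat y+[k\ell]_\alpha\ \succ\ \hat x+[k\ell]_\beta .
\]
These matrices differ only within the set consisting of $k$, $\ell$ and the copies of the entities of $y$. Adding $\hat z$ is a revision within a disjoint set. Now $IIC$, \eqref{eq7} and $REP$ give the conclusion.

\medskip
\emph{Step 4: Idempotent levels.} Let $0<c<\infty$ be idempotent, and put $Q=\{x\in X_n:u(x)<c\}$. By Step~1, $Q$ is open, invariant, star-shaped about $0$, and different from $X_n$. Suppose that $x+y$ and $x+z$ are in $Q$ for disjoint steps $y,z$. Choose $\beta$ with $u(x+z)<\beta<c$. Then $u(x+z)\oplus0<u(x+y+z)\oplus\beta$. Apply \eqref{eq10} at the point $x+y+z$ with the steps $-y$ and $-z$, and then use \eqref{eq8}:
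\[
u(x)\le u(x+y)\oplus\beta<c\oplus c=c.
\]
So \eqref{eq3} holds, and Lemma~\ref{Lem3} gives $Q=\{K<r\}$.

Both $u(x)\le c$ and $K(x)\le r$ are equivalent to having $\theta x\in Q$ for all $0<\theta<1$. Thus $u(x)=c$ if and only if $K(x)=r$. Define $h(s)=u(sE_{12})$ with $E_{12}\in X_n$. This is an increasing homeomorphism of $[0,\infty)$, and $h(r)=c$. We have shown that, whenever $h(r)$ is idempotent and $x\in X_n$,
\begin{equation}\label{eq11}
u(x)-h(r)\quad\text{and}\quad K(x)-r\quad\text{have the same sign.}
\end{equation}
By Step~1, this is true for $r=0$ as well.

\medskip
\emph{Step 5: The other levels.} For each component $(c,d)$ of the non-idempotents, take its preimage $(\sigma,\tau)$ under $h$ as a layer. By \eqref{eq11}, $K(x)\in(\sigma,\tau)$ if and only if $u(x)\in(c,d)$, and the set $\Omega=\{K<\tau\}\subseteq X_n$ equals $\{u<d\}$. The function $w=\varphi\circ u$ is continuous and invariant on $\Omega$.

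Consider four points of $\Omega$ as in \eqref{eq5}, and any number $\gamma>w(x+y)-w(x)$. Since $\varphi$ maps $(c,d)$ onto $(0,\infty)$, there are $\alpha,\beta\in(c,d)$ with $\varphi(\beta)-\varphi(\alpha)=\gamma$. By \eqref{eq9} and the monotonicity of $\varphi$, the premise of \eqref{eq10} holds. Its conclusion gives $w(x+y+z)-w(x+z)\le\gamma$. This proves the inequality $\le$ in \eqref{eq5}. Replacing $x$ by $x+z$ and $z$ by $-z$ gives the opposite inequality. Lemma~\ref{Lem4} now yields
\[
\varphi(u(x))=\frac1{6(n-2)}\sum_{i,j,k}f\big(|t_{ijk}(x)|\big)\quad\text{on }\Omega,\qquad\text{where }f=\varphi\circ h.
\]
The function $f$ is a generator of $(\sigma,\tau)$.

Let $I_n$ be the layered mean of the system just constructed. For $x\in X_n$, the numbers $h^{-1}(u(x))$ and $I_n(x)$ both lie in the cell of $K(x)$. Within a layer, both are strictly increasing functions of the sum above. Hence $I_n$ induces $\succeq$ on $X_n$.

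\medskip
\emph{Step 6: Different sizes.} Both $\succeq$ and every layered mean are invariant under replication. So $I_{5n}$ induces $\succeq$ on $X_5$ for every $n\ge1$, and Lemma~\ref{Lem2} gives $I_{5n}=I_5$. Any two matrices can be replicated to a common size divisible by five. Therefore $I_5$ induces $\succeq$ on the whole domain.
\end{proof}

\begin{remark}\label{Rem1}
Suppose that $REP$ is weakened to the following condition: $\A\succeq\B$ if and only if $\A\otimes\J_k\succeq\B\otimes\J_k$, for all $k$ and all $\A,\B$ of equal size. Define a new ranking by comparing replicas of a common size. The outcome does not depend on the size chosen, as any two sizes have a common multiple. The new ranking is complete and transitive, satisfies $REP$, and agrees with $\succeq$ on each size. Since the other six axioms concern one size at a time, Theorem~\ref{Theo1} shows that a single layered mean induces $\succeq$ on every $X_n$. This version covers the usual normalizations of the indices listed in Section~\ref{Sec2}.
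\end{remark}

Particular members of the family can be selected by further properties.

\begin{definition}
\emph{Strong independence} ($SIIC$): In the situation of $IIC$, $\A\succeq\B$ if and only if $\A'\succeq\B'$.
\end{definition}

\begin{definition}
\emph{Power invariance} ($PI$): For matrices of equal size and $\theta>0$, $\A\succeq\B$ if and only if $\A^{(\theta)}\succeq\B^{(\theta)}$.
\end{definition}

\begin{definition}
\emph{Error symmetry} ($ES$): For every $\A$ and $i\ne j$, there is a number $a^*>0$ such that, for all $\kappa>0$, changing the comparison $a_{ij}$ to $\kappa a^*$ and to $a^*/\kappa$ gives equivalent matrices.
\end{definition}

$PI$ makes the ranking independent of the base of a geometric judgement scale; compare rational scale invariance in \citet{Csato2018b}. Under $ES$, the other judgements suggest a reference value for each comparison, and missing it by a given factor is equally bad in both directions.

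We also recall the two axioms by which \citet{Csato2018a} passes from triads to larger matrices. \emph{Monotonicity} ($MON$) requires $\mathbf{T}\succeq\A$ for every triad $\mathbf{T}$ of $\A$. \emph{Reducibility} ($RED$) requires $\mathbf{T}\sim\A$ for some triad $\mathbf{T}$ of $\A$.

\begin{theorem}\label{Theo2}
Let $\succeq$ satisfy the seven axioms of Theorem~\ref{Theo1}.
\begin{enumerate}
\item[(a)] It satisfies $SIIC$ if and only if it has the single layer $(0,\infty)$.
\item[(b)] It satisfies $PI$ if and only if it is the Koczkodaj ranking, or it has the single layer $(0,\infty)$ with generator $s^p$ for some $p>0$.
\item[(c)] It satisfies $ES$ if and only if it is the Koczkodaj ranking, or it has the single layer $(0,\infty)$ with generator $s^2$ or $\cosh(\theta s)-1$ for some $\theta>0$.
\item[(d)] Each of $MON$ and $RED$ holds if and only if it is the Koczkodaj ranking.
\end{enumerate}
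In particular, exactly two such rankings satisfy both $PI$ and $ES$. One is the Koczkodaj ranking. The other agrees on each size with the geometric consistency index, and only this one satisfies $SIIC$.
\end{theorem}

\begin{proof}
(a) If $s>0$ is in no layer, then $0\succ sE_{12}$ but $sE_{34}\sim sE_{12}+sE_{34}$, so $SIIC$ fails. With the single layer $(0,\infty)$, a revision within $T$ changes the sums \eqref{eq1} of both matrices by the same amount.

(b) The listed rankings clearly satisfy $PI$. Conversely, by $PI$ and Lemma~\ref{Lem2}, the set of positive numbers in no layer is invariant under dilations. So either there is no layer, or $(0,\infty)$ is a layer. In the second case, normalize $f(1)=1$. The generators $f(\theta\,\cdot)$ and $f$ induce the same ranking on $X_5$, so $f(\theta s)=f(\theta)f(s)$ by Lemma~\ref{Lem2}. A strictly increasing multiplicative function is a positive power.

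(c) As a function of one entry $s=x_{ij}$, each listed index is determined by one of
\[
\max_k|s-m_k|,\qquad\sum_k(s-m_k)^2,\qquad\sum_k\cosh\big(\theta(s-m_k)\big),
\]
where $m_k=x_{ik}+x_{kj}$ for $k\ne i,j$. The last expression has the form $C_1e^{\theta s}+C_2e^{-\theta s}$ with $C_1,C_2>0$. All three are symmetric about some point, which gives $ES$.

Conversely, assume $ES$. For $m>0$, consider $x(s)=sE_{12}+mE_{13}\in X_5$. One of its triads has deviation $|s-m|$, two have $|s|$, two have $m$, and the rest are consistent. There is a number $c$, depending on $m$, with $x(c+s)\sim x(c-s)$ for all $s$.

Suppose that some layer has an endpoint $r\in(0,\infty)$, and take $m<r$. Then $I(x(s))<r$ exactly when $m-r<s<r$, so $c=m/2$. Choose $s>m$ in this layer. Both $x(s)$ and $x(m-s)$ have largest deviation $s$, and their equivalence means
\[
2f(s)+f(s-m)=2f(s-m)+f(s).
\]
This contradicts $f(s)>f(s-m)$. Hence either there is no layer, or $(0,\infty)$ is a layer.

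In the second case, extend $f$ to an even function on $\mathbb{R}$ and put $d=m-c$. The symmetry reads
\begin{equation}\label{eq12}
f(s+d)-f(s-d)=2\big[f(s+c)-f(s-c)\big]\qquad\text{for all }s.
\end{equation}
For $s>0$, the two sides have the signs of $d$ and $c$, respectively. As $c+d=m$, we get $0<c,d<m$. Every convolution $F$ of $f$ with a smooth, compactly supported density also satisfies \eqref{eq12}. Taylor expansion as $m\to0$ gives, for each fixed $s$,
\begin{equation}\label{eq13}
2(d-2c)F'(s)+\tfrac13(d^3-2c^3)F'''(s)=O(m^5).
\end{equation}
Choose one $F$ and one $s$ with $F'(s)\ne0$. Then $d-2c=O(m^3)$, so $c/m\to1/3$, $d/m\to2/3$ and $(d^3-2c^3)/m^3\to2/9$. By \eqref{eq13}, the ratio $(d-2c)/m^3$ converges as well. Dividing \eqref{eq13} by $m^3$ now shows that $F'''=\mu F'$ everywhere, with the same constant $\mu$ for every $F$.

The solutions of this differential equation form a finite-dimensional space, and $f$ is a locally uniform limit of such convolutions. So $f$ is a solution too. Being even with $f(0)=0$, it is a multiple of $s^2$, $\cosh(\theta s)-1$ or $1-\cos(\theta s)$. The last function is not increasing on $[0,\infty)$.

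(d) The Koczkodaj ranking has both properties by definition. If $s$ is in a layer, the mean in \eqref{eq1} equals $\frac3{16}f(s)$ for $sE_{12}\in X_4$. For the triads of this matrix, it takes the values $0$ and $\frac29f(s)$. So both $MON$ and $RED$ fail.
\end{proof}

On each size, the generator $\cosh(\theta s)-1$ in part (c) ranks the matrices $\A$ by the Pel\'aez--Lamata index of $\A^{(\theta)}$.

\section{Independence of the axioms}\label{Sec5}

For each axiom of Theorem~\ref{Theo1}, Table~\ref{Table1} presents a ranking that violates only that axiom. Here $M_p(x)=n^{-3}\sum|t_{ijk}(x)|^p$, all sums run over ordered triples, and $\lambda_{\max}$ is the Perron eigenvalue. On each size, the last ranking is that of Saaty's index.

\begin{table}[htbp]
\centering
\caption{Rankings that violate exactly one axiom}\label{Table1}
\medskip
\begin{tabular}{cll}\toprule
 & Matrices are ranked by & Violated axiom\\\midrule
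1 & $\sum\omega_i\omega_j\omega_k\,t_{ijk}^2$, where $\omega_i=(2i-1)/n^2$ & $OI$\\[2pt]
2 & $n^{-3}\sum x_{ij}^2\,t_{ijk}^2$ & $RI$\\[2pt]
3 & $n^3M_2$ & $REP$\\[2pt]
4 & $M_2$, with ties broken by $M_4$ & $CON$\\[2pt]
5 & $\max\{K,1\}$ & $INT$\\[2pt]
6 & $n^{-3}\sum\big(1-e^{-|t_{ijk}|}\big)$ & $ARC$\\[2pt]
7 & $\lambda_{\max}(\A)/n$ & $IIC$\\\bottomrule
\end{tabular}
\end{table}

\begin{example}\label{Examp1}
Let $n=7$. Matrix $\A$ has $a_{12}=9$, matrix $\B$ has $b_{12}=b_{23}=b_{31}=3$, and all other comparisons, apart from the reciprocals of these, equal one. Matrices $\A'$ and $\B'$ are obtained by changing the comparison of entities 4 and 5 to $9$.
\end{example}

\begin{lemma}
Ranking 7 satisfies all axioms except $IIC$. In Example~\ref{Examp1}, it gives $\A\succ\B$ and $\B'\succ\A'$.
\end{lemma}

\begin{proof}
The Perron eigenvalue is continuous, is preserved by similarity, and is multiplied by $k$ under $k$-fold replication. For an inconsistent matrix, $\theta\mapsto\log\lambda_{\max}(\A^{(\theta)})$ is convex \citep{Kingman1961}. It equals $\log n$ at zero and exceeds $\log n$ for $\theta>0$ \citep{Saaty1977}. So it is strictly increasing and unbounded, which gives $INT$ and $ARC$.

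Each matrix in the example has diagonal blocks of sizes three and four, with ones outside them. For a block $\mathbf{C}$, let $R(\lambda)$ be the sum of the entries of $(\lambda\mathbf{I}-\mathbf{C})^{-1}$. All blocks have Perron eigenvalue below $5$, so $R$ is positive and strictly decreasing for $\lambda\ge5$. The eigenvector equations show that $\lambda_{\max}\ge7$ is the point where the product of the two functions $R$ equals one. For the upper blocks,
\[
R_{\A}(\lambda)=\frac{27\lambda^2+64\lambda+64}{9\lambda^3-27\lambda^2-64},\qquad R_{\B}(\lambda)=\frac9{3\lambda-13}.
\]
The difference $R_{\A}-R_{\B}$ has the sign of $(\lambda-8)(21\lambda+8)$, and both functions equal $9/11$ at $\lambda=8$. For the lower block, $R(8)$ is $1$ before the revision and $23/17>11/9$ after it. Hence $\lambda_{\max}(\A)<\lambda_{\max}(\B)<8$, but $8<\lambda_{\max}(\B')<\lambda_{\max}(\A')$.
\end{proof}

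\begin{lemma}
Each of Rankings 1--6 violates the axiom shown in Table~\ref{Table1} and satisfies the other six.
\end{lemma}

\begin{proof}
Rankings 1--4 and 6 use sums whose terms depend on three entities each. A revision within $T$ does not change the difference between the sums of two matrices that differ only within $S$, so $IIC$ holds. Ranking~5 inherits $IIC$ from $K$. Ranking~1 satisfies $REP$ because the weights of the copies of an entity add up to its original weight. The sums in Rankings 1--4 are homogeneous of positive degree and positive on inconsistent matrices, which gives $INT$ and $ARC$. The remaining positive claims are immediate from the formulas.

For the violations, work in $X_4$. The values of Ranking~1 on $E_{12}$ and $E_{34}$ are in the ratio $36:140$. The value of Ranking~2 on $E_{12}+s(E_{12}+E_{13}+E_{14})$ is unbounded in $s$, although the added matrix is consistent. The value of Ranking~3 is multiplied by $k^3$ under replication. Ranking~4 prefers $sE_{12}$ to $E_{12}+E_{34}$ for $0<s<\sqrt2$, but has the opposite strict preference at $s=\sqrt2$. Ranking~5 ties $E_{12}/2$ with $E_{12}$. Ranking~6 prefers every multiple of $E_{12}$ to $E_{12}+E_{34}$, since $2(1-e^{-1})>1$.
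\end{proof}

\section{Discussion}\label{Sec6}

Given the six basic axioms, excluding reversals caused by irrelevant comparisons forces an inconsistency ranking to depend only on the distribution of the triad deviations. It also leaves only layered means for aggregating them. Some properties that are usually postulated become consequences. A layered mean is unchanged by inverting all preferences, as \citet{Brunelli2017} requires. It is also nondecreasing in every deviation, in line with the Pareto principle of \citet{BF2024}.

The result also clarifies the choice between averaging and taking the worst triad. The Koczkodaj ranking and the quadratic mean behind the geometric consistency index share the seven axioms, power invariance and error symmetry, and no third ranking does. They part on one question: may a large error among some entities completely mask a difference among the others? Saaty's index lies outside the family, and Example~\ref{Examp1} shows a reversal with entries from the usual scale of $1/9$ to $9$.

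Two restrictions should be kept in mind. First, the proof uses matrices of size $2n$ to determine the ranking on size $n$. We have not classified the rankings that satisfy $IIC$ on a single size without any replication condition. Second, $ARC$ excludes bounded generators, such as the average of the Koczkodaj indices of the triads in Ranking~6. Removing either restriction is an open problem.

\begin{thebibliography}{99}
\small

\bibitem[Aguar\'on and Moreno-Jim\'enez(2003)]{AM2003}
Aguar\'on, J. and Moreno-Jim\'enez, J.~M. (2003). The geometric consistency index: approximated thresholds. \emph{European Journal of Operational Research}, 147(1):137--145.

\bibitem[Besag(1974)]{Besag1974}
Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{Journal of the Royal Statistical Society, Series B}, 36(2):192--236.

\bibitem[Bohnenblust(1940)]{Bohnenblust1940}
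Bohnenblust, F. (1940). An axiomatic characterization of $L_p$-spaces. \emph{Duke Mathematical Journal}, 6(3):627--640.

\bibitem[Brunelli(2017)]{Brunelli2017}
Brunelli, M. (2017). Studying a set of properties of inconsistency indices for pairwise comparisons. \emph{Annals of Operations Research}, 248(1):143--161.

\bibitem[Brunelli et~al.(2013a)]{BCaF2013}
Brunelli, M., Canal, L., and Fedrizzi, M. (2013a). Inconsistency indices for pairwise comparison matrices: a numerical study. \emph{Annals of Operations Research}, 211(1):493--509.

\bibitem[Brunelli et~al.(2013b)]{BCrF2013}
Brunelli, M., Critch, A., and Fedrizzi, M. (2013b). A note on the proportionality between some consistency indices in the AHP. \emph{Applied Mathematics and Computation}, 219(14):7901--7906.

\bibitem[Brunelli and Fedrizzi(2015)]{BF2015}
Brunelli, M. and Fedrizzi, M. (2015). Axiomatic properties of inconsistency indices for pairwise comparisons. \emph{Journal of the Operational Research Society}, 66(1):1--15.

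\bibitem[Brunelli and Fedrizzi(2019)]{BF2019}
Brunelli, M. and Fedrizzi, M. (2019). A general formulation for some inconsistency indices of pairwise comparisons. \emph{Annals of Operations Research}, 274(1-2):155--169.

\bibitem[Brunelli and Fedrizzi(2024)]{BF2024}
Brunelli, M. and Fedrizzi, M. (2024). Inconsistency indices for pairwise comparisons and the Pareto dominance principle. \emph{European Journal of Operational Research}, 312(1):273--282.

\bibitem[Cavallo and D'Apuzzo(2009)]{CD2009}
Cavallo, B. and D'Apuzzo, L. (2009). A general unified framework for pairwise comparison matrices in multicriterial methods. \emph{International Journal of Intelligent Systems}, 24(4):377--398.

\bibitem[Crawford and Williams(1985)]{CW1985}
Crawford, G. and Williams, C. (1985). A note on the analysis of subjective judgment matrices. \emph{Journal of Mathematical Psychology}, 29(4):387--405.

\bibitem[Csat\'o(2018a)]{Csato2018a}
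Csat\'o, L. (2018a). Characterization of an inconsistency ranking for pairwise comparison matrices. \emph{Annals of Operations Research}, 261(1-2):155--165. arXiv:1610.07388.

\bibitem[Csat\'o(2018b)]{Csato2018b}
Csat\'o, L. (2018b). Characterization of the row geometric mean ranking with a group consensus axiom. \emph{Group Decision and Negotiation}, 27(6):1011--1027.

\bibitem[Csat\'o(2019)]{Csato2019}
Csat\'o, L. (2019). Axiomatizations of inconsistency indices for triads. \emph{Annals of Operations Research}, 280(1-2):99--110.

\bibitem[Debreu(1960)]{Debreu1960}
Debreu, G. (1960). Topological methods in cardinal utility theory. In \emph{Mathematical Methods in the Social Sciences, 1959}, pages 16--26. Stanford University Press.

\bibitem[Fedrizzi et~al.(2020)]{FCC2020}
Fedrizzi, M., Civolani, N., and Critch, A. (2020). Inconsistency evaluation in pairwise comparison using norm-based distances. \emph{Decisions in Economics and Finance}, 43:657--672.

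\bibitem[Kingman(1961)]{Kingman1961}
Kingman, J.~F.~C. (1961). A convexity property of positive matrices. \emph{Quarterly Journal of Mathematics}, 12(1):283--284.

\bibitem[Klement et~al.(2000)]{KMP2000}
Klement, E.~P., Mesiar, R., and Pap, E. (2000). \emph{Triangular Norms}. Kluwer, Dordrecht.

\bibitem[Koczkodaj(1993)]{Koczkodaj1993}
Koczkodaj, W.~W. (1993). A new definition of consistency of pairwise comparisons. \emph{Mathematical and Computer Modelling}, 18(7):79--84.

\bibitem[Ling(1965)]{Ling1965}
Ling, C.-H. (1965). Representation of associative functions. \emph{Publicationes Mathematicae Debrecen}, 12:189--212.

\bibitem[Mostert and Shields(1957)]{MS1957}
Mostert, P.~S. and Shields, A.~L. (1957). On the structure of semigroups on a compact manifold with boundary. \emph{Annals of Mathematics}, 65(1):117--143.

\bibitem[Obata and Shiraishi(2026)]{OS2026}
Obata, T. and Shiraishi, S. (2026). Size independence of consistency index for pairwise comparison matrices in analytic hierarchy process. arXiv:2607.07950.

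\bibitem[Pel\'aez and Lamata(2003)]{PL2003}
Pel\'aez, J.~I. and Lamata, M.~T. (2003). A new measure of consistency for positive reciprocal matrices. \emph{Computers \& Mathematics with Applications}, 46(12):1839--1845.

\bibitem[Saaty(1977)]{Saaty1977}
Saaty, T.~L. (1977). A scaling method for priorities in hierarchical structures. \emph{Journal of Mathematical Psychology}, 15(3):234--281.

\bibitem[Shorrocks(1984)]{Shorrocks1984}
Shorrocks, A.~F. (1984). Inequality decomposition by population subgroups. \emph{Econometrica}, 52(6):1369--1385.

\end{thebibliography}

\end{document}
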